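# A Necessary and Sufficient Condition for Efficient Likelihood Inference in Order-Restricted Semiparametric Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study logistic regression with predictor $\beta^TX+\psi(Z)$, where $\psi$ is nondecreasing for a given preorder on the range of $Z$, and ask when unpenalized maximum likelihood gives valid inference on $\beta$. The preorder and the law of $Z$ are arbitrary, and the true function $\psi_0$ is any bounded monotone function. The answer depends on one sequence $\Gamma_n$, the expected amount by which isotonic least squares overfits random signs added to $\psi_0$.

If $\Gamma_n=o(\sqrt n)$, then the isotonic fit is consistent, the maximum likelihood estimator of $\beta$ is efficient, and the likelihood ratio statistic is asymptotically $\chi^2$. This holds for every law of $X$ satisfying a tail, a rank and a compatibility condition. Our main result is the converse: if these three conclusions hold for even one normal $X$ independent of $Z$, with $\beta_0\neq0$, then $\Gamma_n=o(\sqrt n)$. In such a model, given a consistent fit, the condition says that the expected number of distinct fitted values of $\psi$ is $o(\sqrt n)$, and the estimator is $\sqrt n$-consistent if and only if $\Gamma_n=O(\sqrt n)$.

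The condition holds for all $\psi_0$ when the largest antichain in the sample grows with exponent below $1/2$, and fails for some $\psi_0$ when the exponent is above $1/2$. For a uniform covariate on $[0,1]^p$ and a smooth $\psi_0$ that has positive slope in $s$ coordinates and is constant in the others, it holds exactly when $p+s\le3$.

**Keywords:** incidental parameters, isotonic regression, likelihood ratio statistic, partial order, semiparametric efficiency, stochastic equicontinuity.

## 1 INTRODUCTION

Let $\Delta$ be a binary outcome, $X$ a vector of $d$ covariates, and $Z$ a further covariate whose effect has a known direction. With $F(t)=e^t/(1+e^t)$, consider the model

$$P(\Delta=1\mid X,Z)=F(\beta^TX+\psi(Z)),\qquad \psi(z)\le\psi(z')\ \text{ whenever } z\preceq z'. \tag{1.1}$$

Banerjee, Mukherjee and Mishra (2009) studied (1.1) for real $Z$. Their thesis is that the order restriction can take the place of smoothing: one maximizes the likelihood with no penalty or bandwidth, and obtains confidence sets by inverting likelihood ratios. Their Theorem 3.1 shows, under smoothness and boundedness conditions, that the maximum likelihood estimator (MLE) of $\beta$ is efficient and that its likelihood ratio statistic has a $\chi^2_d$ limit. Their inference on $\psi$ rests on that theorem.

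The procedure makes sense for any preorder $\preceq$. The covariate $Z$ may be a vector of risk factors ordered coordinatewise, a dose that is comparable only within a clinic, or a stratum label with no ordering between strata. The last case is the setting of Neyman and Scott (1948), so the thesis must have limits. This paper determines them.

There are two contributions. The first is an equivalence. For every preorder, every law of $Z$ and every bounded monotone $\psi_0$, likelihood inference on $\beta$ is valid for all regular laws of $X$ if and only if a complexity $\Gamma_n$, which does not involve $X$, is $o(\sqrt n)$. Validity here means consistency of the fit, efficiency and the $\chi^2$ limit together. Any single model with $\beta_0\ne0$ and a normal $X$ independent of $Z$ already decides the matter. In such a model $\Gamma_n$ also determines the slower rates at which the MLE converges.

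The second contribution is to make the criterion explicit. The critical size of the largest antichain in the sample is $\sqrt n$, on the scale of exponents. Two monotone covariates can already be too many. Take a linear logistic model with two independent uniform covariates of positive slope and an independent normal $X$ with $\beta_0\neq0$. If (1.1) is fitted, the MLE of $\beta$ converges at rate $n^{-1/2}(\log n)^{3/4}$ and no faster, and the likelihood ratio statistic is not tight.

Earlier efficiency theorems under shape constraints give sufficient conditions; see Huang (1996, 2002), Murphy and van der Vaart (1997, 2000) and Cheng (2009). They rely on a Donsker or entropy condition. Such conditions are often regarded as requirements of the proof, and cross-fitting avoids them by changing the estimator (Chernozhukov et al. (2018)). For estimating the monotone function itself they are indeed dispensable: isotonic least squares is rate optimal up to logarithms far outside the Donsker regime (Han, Wang, Chatterjee and Samworth (2019), Han (2021)).

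On the negative side, Portnoy (1988) and Andresen and Spokoiny (2014) exhibit smooth models of growing dimension in which $\sqrt n$ parameters are critical. Sur and Candès (2019) quantify the inflation of the logistic MLE with proportionally many normal covariates. We know of no earlier complexity condition that is both necessary and sufficient over a general family of shape constraints. Ours is equivalent to stochastic equicontinuity at $\psi_0$ on a ball of radius $n^{-1/4}$, the radius that also appears in the characterization of Donsker classes by Giné and Zinn (1984). That part of the Donsker property is therefore needed, although the full property is not.

The difficulty is in the converse, since an arbitrary order offers no local limit from which to compute a bias. We use two exact identities instead. The first shows that the profile score at the truth points away from the origin on average, and expresses its mean through the effect of one observation on the fit. It exploits the symmetry of the odds ratio, familiar from doubly robust estimation (Tchetgen Tchetgen, Robins and Rotnitzky (2010)). The second relates the same effect to the decrease in overfitting per observation from sample size $n-1$ to $n$. Summing over all larger sample sizes then bounds the overfitting by the bias.

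Section 2 describes the estimator and its finite sample properties. Section 3 states the asymptotic results. Proofs are in the Appendix (Section 4).

## 2 THE MLE AND THE LIKELIHOOD RATIO

The covariate $Z$ has law $Q$ on a standard Borel space, and $\preceq$ is a reflexive and transitive Borel relation. A set $A$ is an *upper set* if $z\in A$ and $z\preceq z'$ imply $z'\in A$. We use the same term for subsets of $\{1,\dots,n\}$, ordered through the $Z_i$.

The data $(\Delta_i,X_i,Z_i)$, $i\le n$, are i.i.d. from (1.1) with parameters $(\beta_0,\psi_0)$, where $\psi_0$ is bounded, measurable and monotone. Put

$$M=1+\sup|\psi_0|,\qquad \mathcal C_n=\{u\in\mathbb R^n: u_i\le u_j\text{ whenever }Z_i\preceq Z_j\}.$$

With $\ell(\delta,t)=\delta t-\log(1+e^t)$, the profile log-likelihood and the likelihood ratio statistic are

$$pl_n(\beta)=\sup_{u\in\mathcal C_n}\sum_{i=1}^n\ell(\Delta_i,\beta^TX_i+u_i),\qquad \mathrm{lrt}_n=2\{\sup_\beta pl_n(\beta)-pl_n(\beta_0)\}. \tag{2.2}$$

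Neither $\beta$ nor $u$ is confined to a bounded set. We write $\hat\beta_n$ for a maximizer of $pl_n$. Asymptotic statements about $\hat\beta_n$ include its existence with probability tending to one.

### 2.1 Characterizing the Fit

The following facts are essentially classical; compare Robertson, Wright and Dykstra (1988, Chapter 1).

**Proposition 1.** *For $o\in\mathbb R^n$ let $P(o)=\sup_{u\in\mathcal C_n}\sum_i\ell(\Delta_i,o_i+u_i)$. The supremum is attained at a unique monotone $\hat u\in[-\infty,\infty]^n$. The residuals $r_i=\Delta_i-F(o_i+\hat u_i)$ vanish where $\hat u_i$ is infinite, and the following hold.*

*(a) For every $c$ and every $u\in\mathcal C_n$, $\sum_{i:\hat u_i=c}r_i=0$ and $\sum_{i:\hat u_i=c}r_iu_i\le0$.*

*(b) If $t\in\mathbb R$ is not a value of $\hat u$, then $\{i:\hat u_i>t\}$ is the unique upper set maximizing $\sum_{i\in A}\{\Delta_i-F(o_i+t)\}$.*

*(c) $P$ is concave and differentiable. Its gradient is $r$, which is $\frac14$-Lipschitz in $o$.*

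*(d) When one observation is deleted, the absolute changes in the other residuals sum to at most one.*

By (c), $pl_n$ is concave, with gradient $\sum_iX_ir_i$ computed at $o_i=\beta^TX_i$. The fit at $\beta=\beta_0$ is the *null fit*, and $K_n$ denotes the number of distinct finite values of its vector $\hat u$.

### 2.2 The Sign of the Profile Score

The converse theorems start from a finite sample inequality.

**Proposition 2.** *Let $X$ be independent of $Z$, put $V_i=\beta_0^TX_i$, and let $r$ be the residuals of the null fit. Let $\mathcal G$ be the $\sigma$-field generated by $(\Delta_i,Z_i)$, $i\le n$. For every nondecreasing $T$ with $E|T(V_1)|<\infty$,*

$$E\Big[\sum_{i=1}^nT(V_i)r_i\ \Big|\ \mathcal G\Big]\ge0. \tag{2.3}$$

For $T(v)=v$ the sum is $\beta_0^T\nabla pl_n(\beta_0)$. On average, then, the profile likelihood favors inflating $\beta_0$, whatever the order and the sample size.

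## 3 ASYMPTOTIC RESULTS

Regard $(\preceq,Q,\psi_0)$ as fixed. With independent random signs $\sigma_i$, independent of the data, define

$$\Gamma_n=E\sup_{u\in\mathcal C_n}\sum_{i=1}^n\Big\{\sigma_i\,(u_i-\psi_0(Z_i))-(u_i-\psi_0(Z_i))^2\Big\}. \tag{3.4}$$

This is an offset Rademacher complexity in the sense of Liang, Rakhlin and Sridharan (2015). The maximizer is the isotonic regression of $\psi_0(Z_i)+\sigma_i/2$, so it lies in $[-M,M]^n$. Hence the vector $v$ with entries $v_i=u_i-\psi_0(Z_i)$ may be restricted to the set $\mathcal V_n$ arising from $u\in\mathcal C_n\cap[-M,M]^n$. This set is convex and contains $0$.

A *design* consists of a dimension $d$, a value $\beta_0$ and a conditional law of $X$ given $Z$. Write

$$\mu=F(\beta_0^TX+\psi_0(Z)),\quad \varepsilon=\Delta-\mu,\quad w=\mu(1-\mu),\quad h(Z)=\frac{E(wX\mid Z)}{E(w\mid Z)},\quad \tilde X=X-h(Z).$$

We call $\tilde X\varepsilon$ the efficient score and $\tilde I_0=E(w\tilde X\tilde X^T)$ the efficient information, as in Banerjee, Mukherjee and Mishra (2009). A design is *regular* if it satisfies:

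(A.1) $E(e^{c|X|}\mid Z)\le C$ almost surely, for some constants $c,C>0$.

(A.2) $E\,\mathrm{Var}(X\mid Z)$ is positive definite.

(A.3) For a version of $h$ and a constant $L$, the functions $L\psi_0\pm h_j$, $j\le d$, are monotone.

A design is *normal* if $X$ is nondegenerate normal and independent of $Z$, and $\beta_0\ne0$.

**Remarks:** Condition (A.1) makes $h$ bounded and $E(w\mid Z)$ bounded away from zero, and (A.2) makes $\tilde I_0$ positive definite. Condition (A.3) says that the least favorable submodel stays within the monotone functions. For real $Z$ it follows from assumptions (A.4) and (A.6) of Banerjee, Mukherjee and Mishra. Normal designs are regular, because there $h=H\circ\psi_0$ for the smooth function

$$H(t)=E\{XF'(\beta_0^TX+t)\}\big/E\,F'(\beta_0^TX+t).$$

We say that *the fit is consistent* if the probabilities $\hat\mu_i$ of the null fit satisfy $n^{-1}\sum_i|\hat\mu_i-\mu_i|\to_p0$.

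**Theorem 3.1** *The following statements are equivalent.*

*(i) $\Gamma_n=o(\sqrt n)$.*

*(ii) In every regular design the fit is consistent, and*

$$\sqrt n(\hat\beta_n-\beta_0)=\tilde I_0^{-1}\frac1{\sqrt n}\sum_{i=1}^n\tilde X_i\varepsilon_i+o_p(1),\qquad \mathrm{lrt}_n=n(\hat\beta_n-\beta_0)^T\tilde I_0(\hat\beta_n-\beta_0)+o_p(1).$$

*(iii) In some normal design the fit is consistent, $\sqrt n(\hat\beta_n-\beta_0)\to_dN(0,\tilde I_0^{-1})$, and $\mathrm{lrt}_n\to_d\chi_d^2$.*

*(iv) In some normal design the fit is consistent and $EK_n=o(\sqrt n)$.*

*When they hold, (iii) and (iv) hold in every normal design.*

Statement (iv) is the classical requirement that the squared number of parameters be $o(n)$, with the parameters now selected by the data. The next theorem treats slower rates.

**Theorem 3.2** *Let $\gamma_n=n^\alpha\{\log(n+2)\}^{\alpha'}$ with $1/2\le\alpha<1$ and $\alpha'\ge0$. If $\Gamma_n=O(\gamma_n)$, then in every regular design the fit is consistent and*

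$$\hat\beta_n-\beta_0=O_p(\gamma_n/n),\qquad \mathrm{lrt}_n=O_p(\gamma_n^2/n). \tag{3.5}$$

*Conversely, if in some normal design the fit is consistent and either relation in (3.5) holds, then $\Gamma_n=O(\gamma_n)$. When $\gamma_n/\sqrt n\to\infty$, both assertions remain true with $o$ in place of $O$.*

Thus, in a normal design with a consistent fit, $\sqrt n$-consistency of $\hat\beta_n$ and tightness of $\mathrm{lrt}_n$ are each equivalent to $\Gamma_n=O(\sqrt n)$.

**Relation to the Donsker property:** Let

$$\omega_n=n^{-1/2}\sup\Big\{\sum_i\sigma_iv_i:\ v\in\mathcal V_n,\ \Big(n^{-1}\sum_iv_i^2\Big)^{1/2}\le n^{-1/4}\Big\}.$$

Then (i) is equivalent to $E\omega_n\to0$. In one direction, rescaling $v$ gives $E\omega_n\le\kappa+\Gamma_n/(\kappa\sqrt n)$ for $0<\kappa\le1$. In the other, rescaling bounds the supremum in (3.4) by $\sqrt n(\omega_n+\omega_n^2/4)$. That supremum has variance $O(n)$ by bounded differences, so its mean is $o(\sqrt n)$ once it is $o_p(\sqrt n)$.

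The full Donsker property is not necessary. Let $Z$ be a stratum label with probabilities $p_k$, and let $\preceq$ be equality. Then $4\Gamma_n$ is exactly the expected number of occupied strata. For $p_k\propto(k\log k)^{-2}$, $k\ge2$, this is $O(\sqrt n/\log n)$. Yet $\sum_k\sqrt{p_k}=\infty$, so the upper sets are not Donsker, by the Borisov–Durst theorem (Dudley (2014)).

**Which orders are admissible:** Let $D_n$ be the size of the largest antichain among $Z_1,\dots,Z_n$, that is, the largest number of pairwise incomparable observations.

**Theorem 3.3** *(a) If $ED_n=O(n^a)$ for some $a<1/2$, then $\Gamma_n=o(\sqrt n)$ for every bounded monotone $\psi_0$.*

*(b) If $ED_n\ge n^a$ for some $a>1/2$ and infinitely many $n$, then $\Gamma_n/\sqrt n$ is unbounded for some bounded monotone $\psi_0$.*

Antichains are the sets shattered by upper sets, so this threshold parallels the one for Donsker classes of sets in Talagrand (1988). Part (a) covers every total order. For real $Z$ it gives (ii) without a density for $Z$, continuity of $\psi_0$, or a bounded parameter space.

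**Theorem 3.4** *Let $Z$ be uniform on $[0,1]^p$ with the coordinatewise order. Let $\psi_0$ be continuously differentiable and depend only on its first $s$ coordinates, $0\le s\le p$, with these $s$ partial derivatives positive on the closed cube. Then $\Gamma_n=o(\sqrt n)$ if and only if $p+s\le3$. For $p\ge2$ and large $n$,*

$$c\,n^{1-2/(p+s)}\le\Gamma_n\le n^{1-2/(p+s)}(\log n)^C.$$

*For $p=s=2$, $\Gamma_n\asymp\sqrt n(\log n)^{3/4}$.*

With Theorem 3.2 this gives the example of the Introduction. When $p=s=2$, the error $\hat\beta_n-\beta_0$ in a normal design is $O_p$, but not $o_p$, of $n^{-1/2}(\log n)^{3/4}$.

**Scope:** The converse statements concern the whole sequence of sample sizes. They do not assert a bias of order $\Gamma_n/n$ at each $n$. They are proved for the logit link and normal designs, and we do not claim that every regular design fails when (i) fails. Pointwise inference on $\psi$ is not treated.

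## 4 APPENDIX

Constants $c,C>0$ do not depend on $n$ and may change from line to line. The concentration inequalities and Dudley's entropy bound used below are in Boucheron, Lugosi and Massart (2013).

For a fit $\hat u$, let $\bar u$ be its truncation to $[-M,M]$ and put $\hat v_i=\bar u_i-\psi_0(Z_i)$. Then $\hat v\in\mathcal V_n$ and $|\hat v_i|\le2M$. Also $|\hat v_i|\ge1$ whenever $|\hat u_i|\ge M$. We write $\eta_i=\beta_0^TX_i+\psi_0(Z_i)$, and often use $F'(t+s)\ge e^{-|s|}F'(t)$.

### 4.1 Proofs of the Propositions

**Proof of Proposition 1:** The criterion extends continuously, with values in $[-\infty,0]$, to the compact set of monotone vectors in $[-\infty,\infty]^n$. Truncation shows that the supremum is unchanged, so a maximizer exists. An infinite coordinate must fit its response perfectly, and then $r_i=0$.

Let $B$ be a level set of $\hat u$ with a finite value, and let $A$ be an upper set. Monotonicity is preserved by a small shift on $B$ in either direction, and by a small upward shift on $A\cap B$. Hence $\sum_Br_i=0$ and $\sum_{A\cap B}r_i\le0$. Every $u\in\mathcal C_n$ is a constant plus a nonnegative combination of indicators of upper sets, which gives (a).

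The sum in (b) equals

$$\sum_{A}r_i+\sum_A\{F(o_i+\hat u_i)-F(o_i+t)\}.$$

The first term is nonpositive and vanishes at $A=\{\hat u>t\}$. The second is uniquely maximized there. This proves (b), and with it the uniqueness of $\hat u$.

Partial maximization preserves concavity. Keeping $\hat u$ fixed gives $P(o+e)\ge P(o)+r^Te-|e|^2/8$. A concave function with this property is differentiable, with $\frac14$-Lipschitz gradient $r$. This is (c).

For (d), delete observation $n$ and suppose $\Delta_n=1$, the other case being symmetric. Take $t$ that is a value of neither fit. Let $A$ and $A'$ be the maximizers in (b) with and without observation $n$, and extend $A'$ to an upper set $A''$ of the full sample. Optimality of $A'$ against $A'\cap A$ shows that the summands over $A'\setminus A$ have a nonnegative total. The $n$th summand is positive, so $A\cup A''$ is at least as good as $A$. By uniqueness, $A'\subset A$.

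The other residuals therefore all move in the same direction. Since residuals sum to zero in both fits, their total movement is $|r_n|\le1$. □

**Proof of Proposition 2:** Let $P_V$ be the law of $V=\beta_0^TX$. For real $q,t$ define the finite measure

$$k_{q,t}(dx)=F(x+q)F(-x-t)\,P_V(dx).$$

Let $E_{q,t}$ and $\mathrm{Cov}_{q,t}$ refer to its normalization, and put $\tau(q,t)=E_{q,t}T(V)$. Two nondecreasing functions of $V$ have nonnegative covariance, so

$$\partial_q\tau=\mathrm{Cov}_{q,t}\{T(V),F(-V-q)\}\le0,\qquad \partial_t\tau=-\mathrm{Cov}_{q,t}\{T(V),F(V+t)\}\le0.$$

The logit link enters through the identity

$$F(-x-q)F(x+t)=e^{t-q}F(x+q)F(-x-t). \tag{4.6}$$

The two sides of (4.6) show that $\tau(q,t)$ has finite limits as $t\to\infty$ and $t\to-\infty$, respectively. Hence $\tau$ is bounded for $|q|\le M$.

Summing over the indices with finite $\hat u_i$, write

$$\sum_iT(V_i)r_i=\sum_i\Psi_i+\sum_i\tau(\psi_0(Z_i),\hat u_i)\,r_i,\qquad \Psi_i=\{T(V_i)-\tau(\psi_0(Z_i),\hat u_i)\}r_i, \tag{4.7}$$

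and set $\Psi_i=0$ for the other indices. For each $c$, the vector with entries $-\tau(\psi_0(Z_i),c)$ is in $\mathcal C_n$. By Proposition 1(a), the last sum in (4.7) is nonnegative. By exchangeability it remains to study $\Psi_n$.

Put $a_i(t)=\Delta_i-F(V_i+t)$. Let $m_t^+$ and $m_t^-$ be the maxima of $\sum_{i\in A,\,i<n}a_i(t)$ over upper sets $A\subset\{1,\dots,n\}$ that respectively contain and omit $n$. Define

$$\rho_t=m_t^--m_t^+.$$

This threshold is measurable with respect to the $\sigma$-field $\mathcal F$ generated by $Z_n$ and the first $n-1$ observations. By Proposition 1(b), for all but finitely many $t$,

$$\hat u_n>t\iff a_n(t)>\rho_t,\qquad \hat u_n<t\iff a_n(t)<\rho_t. \tag{4.8}$$

Let $q=\psi_0(Z_n)$ and consider $\Delta_n=1$. Define $x_t$ by $F(-x_t-t)=\rho_t$, with $x_t=\infty$ if $\rho_t\le0$ and $x_t=-\infty$ if $\rho_t\ge1$. Then (4.8) says that $\hat u_n<t$ exactly when $V_n>x_t$.

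The function $\Psi(x,t)=\{T(x)-\tau(q,t)\}F(-x-t)$ tends to zero as $t\to\infty$. So on $\{\Delta_n=1\}$,

$$\Psi_n=-\int\partial_t\Psi(V_n,t)\,1\{V_n>x_t\}\,dt.$$

Since $\tau(q,\cdot)$ is bounded and monotone, $\int|\partial_t\Psi(x,t)|\,dt\le C(1+|T(x)|)$. Fubini's theorem gives

$$E(\Delta_n\Psi_n\mid\mathcal F)=-\int(\partial_tN)(x_t,t)\,dt,\qquad N(b,t)=\int_{x>b}\{T(x)-\tau(q,t)\}\,k_{q,t}(dx),$$

where the derivative is taken with $b$ fixed.

For $b=\pm\infty$, $N(b,\cdot)$ vanishes identically. For finite $b$, writing $k=k_{q,t}$,

$$N(b,t)=\frac1{k(\mathbb R)}\iint_{y\le b<x}\{T(x)-T(y)\}\,k(dx)\,k(dy).$$

Applying $-\partial_t$ multiplies the integrand by $F(x+t)-E_{q,t}F(V+t)+F(y+t)$. Discarding the nonnegative contribution of $F(y+t)$ leaves

$$-\partial_tN(b,t)\ge\int_{y\le b}\mathrm{Cov}_{q,t}\big[\{T(V)-T(y)\}1\{V>b\},\,F(V+t)\big]\,k(dy).$$

For $y\le b$, the function $x\mapsto\{T(x)-T(y)\}1\{x>b\}-T(x\vee b)$ is nondecreasing. Also, when $0<\rho_t<1$,

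$$k((-\infty,x_t])=E[a_n(t)1\{a_n(t)\ge\rho_t\}\mid\mathcal F]\ge\rho_t\,P(a_n(t)>\rho_t\mid\mathcal F).$$

Consequently

$$E(\Delta_n\Psi_n\mid\mathcal F)\ge\int_{\{t:\,0<\rho_t<1\}}\mathrm{Cov}_{q,t}\{T(V\vee x_t),F(V+t)\}\ \rho_t\,P(a_n(t)>\rho_t\mid\mathcal F)\,dt\ \ge0. \tag{4.9}$$

For $\Delta_n=0$, reverse the order and replace $(\Delta,V,\psi_0,T(x))$ by $(1-\Delta,-V,-\psi_0,-T(-x))$. This changes the signs of $\hat u$ and $r$. By (4.6) it also changes the sign of $\tau(\psi_0(Z_n),\hat u_n)$, so $\Psi_n$ is unchanged. Thus $E\{(1-\Delta_n)\Psi_n\mid\mathcal F\}$ satisfies the mirror image of (4.9), which involves $-1<\rho_t<0$ and the event $a_n(t)<\rho_t$.

Hence $E(\Psi_n\mid\mathcal F,\Delta_n)\ge0$, and (2.3) follows. □

### 4.2 Sufficiency in Theorems 3.1 and 3.2

In this subsection the design is regular.

**Lemma 4.1** *Let $\phi_i(t)=\phi(\Delta_i,X_i,Z_i;t)$ vanish at $t=0$ and be $C(1+|X_i|)$-Lipschitz on $[-2M,2M]$. Put $\bar\phi_i(t)=E\{\phi_i(t)\mid Z_i\}$. If $\Gamma_n=O(\gamma_n)$, then for each $\kappa\in(0,1]$,*

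$$E\sup_{v\in\mathcal V_n}\sum_i\{\phi_i(v_i)-\bar\phi_i(v_i)-\kappa v_i^2\}=O(\gamma_n).$$

*The same holds with $o$ in place of $O$.*

**Proof:** Condition on the $Z_i$ and symmetrize with conditionally independent copies $\phi_i'$. The centered terms become $\sigma_i(\phi_i-\phi_i')(v_i)$.

By (A.1), the conditional law of the Lipschitz constant of $\phi_i-\phi_i'$ is stochastically dominated by one fixed law with an exponential tail. By coupling, these constants are bounded by i.i.d. variables $\zeta_i\in\{1,2,4,\dots\}$ that have an exponential tail and are independent of the $Z_i$.

The contraction inequality of Meir and Zhang (2003) states that, for any $g$ and any $\zeta_i$-Lipschitz functions $f_i$,

$$E_\sigma\sup_v\Big\{g(v)+\sum_i\sigma_if_i(v_i)\Big\}\le E_\sigma\sup_v\Big\{g(v)+\sum_i\sigma_i\zeta_iv_i\Big\}.$$

Apply it, split the indices according to the value $\zeta_i=2^k$, and rescale $v$ by $\kappa2^{-k}$ in group $k$. The expectation in the lemma is then at most

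$$\kappa^{-1}\sum_k4^k\,E\Gamma_{N_k},$$

where $N_k$ is binomial with parameters $n$ and $p_k=P(\zeta_1=2^k)$, and $\Gamma_0=0$. Now $E\Gamma_{N_k}\le Cp_k^\alpha\gamma_n$ and $\sum_k4^kp_k^\alpha<\infty$. Dominated convergence gives the version with $o$. □

**Expansion of the score.** Assume $\Gamma_n=O(\gamma_n)$. Fix $y\in\mathbb R^d$, let $\theta=y\gamma_n/n$, and consider the fit at $\beta_0+\theta$. By Proposition 1(a),

$$0\le B:=-\sum_ir_i\psi_0(Z_i)=\sum_ir_i\hat v_i\le\sum_i\{\Delta_i-F(\eta_i+\theta^TX_i+\hat v_i)\}\hat v_i. \tag{4.10}$$

The last inequality holds because truncation moves $\hat u_i$ towards $\psi_0(Z_i)$. It follows that

$$B\le\sum_i(\varepsilon_i\hat v_i-e^{-2M}w_i\hat v_i^2)+|\theta|\sum_i|X_i||\hat v_i|.$$

Apply Lemma 4.1 to the first sum with $\kappa$ small, using $E(w\mid Z)\ge c$. Bound the second by $\kappa\sum\hat v_i^2+C|\theta|^2\sum|X_i|^2$. Since $n|\theta|^2=o(\gamma_n)$, we obtain

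$$E\Big(B+\sum_i\hat v_i^2\Big)\le\{C_*+o(1)\}\gamma_n. \tag{4.11}$$

Here and below $C_*$ denotes a constant that does not depend on $y$ and that equals zero if $\Gamma_n=o(\gamma_n)$. Taking $y=0$ proves that the fit is consistent.

The score is $\sum\tilde X_ir_i+\sum h(Z_i)r_i$. By (A.3) and Proposition 1(a), $|\sum_ih_j(Z_i)r_i|\le LB$. Truncation changes a fitted probability by at most $\hat v_i^2$, so Taylor's formula gives

$$r_i=\varepsilon_i-w_i(\theta^TX_i+\hat v_i)+O\{(\theta^TX_i)^2+\hat v_i^2\}.$$

Since $E(w\tilde X\mid Z)=0$, Lemma 4.1 and (4.11) control $\sum w_i\tilde X_i\hat v_i$. They also control $\sum|\tilde X_i|\hat v_i^2$. Together with the law of large numbers, this gives

$$\nabla pl_n(\beta_0+y\gamma_n/n)=\sum_i\tilde X_i\varepsilon_i-\gamma_n\tilde I_0y+\gamma_nR_n(y),\qquad \limsup_nE|R_n(y)|\le C_*. \tag{4.12}$$

**Proof of the direct part of Theorem 3.2:** Use (4.12) at the $2d$ points $y=\pm R\,\tilde I_0^{-1}e_j$, where the $e_j$ are the coordinate vectors. For $R$ and then $n$ large, with probability arbitrarily close to one, the gradients at these points, divided by $\gamma_n$, are within $R/(2\sqrt d)$ of $\mp Re_j$.

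Suppose that $pl_n(\beta_0+y^*\gamma_n/n)$ is at least as large as all $2d$ corresponding values of $pl_n$. By concavity, the gradient at each test point $y$ has nonnegative inner product with $y^*-y$. Choose $j$ and the sign so that $\pm y_j^*\ge|y^*|/\sqrt d$. This gives $R|y^*|/(2\sqrt d)\le CR^2$.

Thus $\hat\beta_n$ exists and $|\hat\beta_n-\beta_0|\le CR\gamma_n/n$. Concavity also gives $\mathrm{lrt}_n\le2\nabla pl_n(\beta_0)^T(\hat\beta_n-\beta_0)$, and (3.5) follows. If $C_*=0$ and $\gamma_n/\sqrt n\to\infty$, the argument works for every $R>0$, which gives the version with $o$. □

**Proof that (i) implies (ii) and (iii):** Take $\gamma_n=\sqrt n$, so that $C_*=0$, and put

$$f_n(y)=pl_n(\beta_0+y/\sqrt n)-pl_n(\beta_0).$$

The derivative of $f_n$ along a segment is monotone, so its integral lies between two Riemann sums. Hence (4.12) yields, for each $y$,

$$f_n(y)=y^Tn^{-1/2}\sum_i\tilde X_i\varepsilon_i-\tfrac12y^T\tilde I_0y+o_p(1).$$

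By the convexity lemma (Pollard (1991)), the remainder is uniform on compact sets. As $\sqrt n(\hat\beta_n-\beta_0)$ is tight, (ii) follows. Statement (iii), for every normal design, is a special case. □

### 4.3 Necessity in Theorems 3.1 and 3.2

Fix a normal design, so that $V=\beta_0^TX$ is $N(m,\nu^2)$ with $\nu>0$. Let $\varphi$ be its density. Unless stated otherwise, $\hat u$ and $r$ belong to the null fit, and $a_i(t)$, $\rho_t$, $x_t$, $q$ are as in the proof of Proposition 2. Define

$$S_n=\sum_iV_ir_i,\qquad S_n^F=\sum_iF(V_i)r_i,$$

$$g_n=\frac1nE\sum_i\{\ell(\Delta_i,V_i+\bar u_i)-\ell(\Delta_i,\eta_i)\}.$$

Thus $g_n$ is the overfitting per observation. Let $\mathcal E_t$ be the event that $\rho_t$ lies strictly between $0$ and $a_n(t)$, and put

$$J_n(\delta)=\int_{-M}^ME\big[\,|\rho_t|\,1\{|\rho_t|\ge\delta\}\,1_{\mathcal E_t}\big]\,dt.$$

**Lemma 4.2** *For $n\ge2$ and $0<\delta\le1/2$, with constants not depending on $\delta$:*

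*(a) $\Gamma_n\le Cng_n$. If the fit is consistent, then $g_n\to0$.*

*(b) $0\le g_{n-1}-g_n=J_n(0)/(n-1)\le\{C_0\delta g_n+J_n(\delta)\}/(n-1)$.*

*(c) $nJ_n(\delta)\le\exp\{C\log^2(1/\delta)\}\,\min(ES_n^F,\,EK_n)$.*

The monotonicity in (b) is a general property of sample optima (Mak, Morton and Wood (1999)). What we need is the size of the decrement.

**Proof of (a):** Since $\partial_t\ell(\Delta_i,V_i+t)=a_i(t)$, Proposition 1(b) gives

$$ng_n=E\int_{-M}^M\Big[\max_A\sum_{i\in A}a_i(t)-\sum_ia_i(t)1\{\psi_0(Z_i)>t\}\Big]dt. \tag{4.13}$$

The same representation shows that $\bar u$ maximizes the likelihood over $\mathcal C_n\cap[-M,M]^n$. Therefore

$$ng_n\ge E\sup_{v\in\mathcal V_n}\sum_i(\varepsilon_iv_i-v_i^2/8).$$

The supremum is convex in $(\varepsilon_i)$. Given $Z_i$, the variable $E(\varepsilon_i\mid\Delta_i,Z_i)$ has mean zero and takes two values, each of absolute value at least $E(w_i\mid Z_i)\ge c$. It therefore dominates $c\sigma_i$ in the convex order. Replacing $\varepsilon_i$ by $c\sigma_i$ and rescaling $v$ gives $ng_n\ge c'\Gamma_n$.

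Next, $|\hat\mu_i-\mu_i|\ge e^{-2M}w_i|\hat v_i|$, and the $w_i$ are i.i.d. and positive. So consistency implies $n^{-1}\sum|\hat v_i|\to_p0$. This average is bounded, and $g_n$ is at most its mean.

**Proof of (b):** Let $A_t$ be the optimal upper set at level $t$ for the full sample. The optimal value for the first $n-1$ observations is $m_t^+\vee m_t^-$. By (4.8),

$$m_t^+\vee m_t^--\sum_{i\in A_t,\,i<n}a_i(t)=|\rho_t|\,1_{\mathcal E_t}.$$

By exchangeability, the mean of the sum on the left is $(n-1)/n$ times the mean optimal value for the full sample. Integrating over $t$ and using (4.13) gives the equality in (b).

Since $J_n(0)\le J_n(\delta)+\delta\int_{-M}^MP(|\rho_t|\le1/2)\,dt$, it remains to bound this integral by $C_0g_n$. We have

$$E[\varepsilon_n1\{a_n(t)>\rho_t\}\mid\mathcal F]=\begin{cases}E[w_n1\{F(-V_n-t)>\rho_t\}\mid\mathcal F],&\rho_t\ge0,\\ E[w_n1\{F(V_n+t)\ge|\rho_t|\}\mid\mathcal F],&\rho_t<0.\end{cases}$$

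This is nonnegative, and it is at least $c$ when $|\rho_t|\le1/2$ and $|t|\le M$. Integrating with the help of (4.8) yields

$$c\int_{-M}^MP(|\rho_t|\le1/2)\,dt\le E\varepsilon_n\bar u_n=n^{-1}E\sum_i\varepsilon_i\hat v_i.$$

Let $U=\sum_i\hat v_i^2\int_0^1F'(\eta_i+s\hat v_i)\,ds$. Inequality (4.10) with $\theta=0$ says that $U\le\sum\varepsilon_i\hat v_i$. The integrand in $U$ varies over $s$ by a factor of at most $e^{2M}$. So, with $c_1=e^{-2M}/2$, the sum defining $g_n$ satisfies

$$\sum_i\varepsilon_i\hat v_i-\sum_i\hat v_i^2\int_0^1(1-s)F'(\eta_i+s\hat v_i)\,ds\ \ge\ \sum_i\varepsilon_i\hat v_i-(1-c_1)U\ \ge\ c_1\sum_i\varepsilon_i\hat v_i.$$

Hence $n^{-1}E\sum\varepsilon_i\hat v_i\le g_n/c_1$, which completes (b).

**Proof of (c):** Let $R=M+\log(1/\delta)$. If $|t|\le M$ and $\delta\le\rho_t<1$, then $x_t\le R$.

Take $T=F$ in (4.9). Express the covariance through two independent copies of $V$, and restrict these to $[R,R+1]$ and $[R+2,R+3]$. Each interval has probability at least $e^{-CR^2}$ under the normalized $k_{q,t}$. Between the two intervals, both $F(x\vee x_t)$ and $F(x+t)$ increase by at least $e^{-CR}$. So the covariance is at least $e^{-CR^2}$. Adding the mirror image of (4.9) and using (4.7) gives

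$$ES_n^F\ge e^{-CR^2}\,nJ_n(\delta).$$

For $K_n$ we compute a divergence, as Meyer and Woodroofe (2000) did for least squares. The coordinate $\hat u_i$ is infinite exactly when all responses at points $\succeq Z_i$ equal one, or all responses at points $\preceq Z_i$ equal zero. This does not depend on $(V_1,\dots,V_n)$. By Proposition 1(c), the other coordinates are locally Lipschitz in that vector.

On the set where $B$ is a level set with a finite value, the functions $\sum_Br_j$ and $\hat u_j-\hat u_i$, $i,j\in B$, vanish. Their gradients vanish almost everywhere on that set. Thus, almost everywhere there,

$$-\frac{\partial\hat u_i}{\partial V_i}=\frac{F'(V_i+\hat u_i)}{\sum_{j\in B}F'(V_j+\hat u_j)},\qquad i\in B.$$

Consequently the number $K_n'$ of values of $\hat u$ in $(-M,M)$ satisfies, almost surely,

$$K_n'=-\sum_i\partial\bar u_i/\partial V_i. \tag{4.14}$$

On $\{\Delta_n=1\}$ we have $\bar u_n=-M+\int_{-M}^M1\{V_n<x_t\}\,dt$, so

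$$E\Big[-\Delta_n\frac{\partial\bar u_n}{\partial V_n}\ \Big|\ \mathcal F\Big]=\int_{-M}^M\varphi(x_t)F(x_t+q)\,1\{0<\rho_t<1\}\,dt.$$

For $x_t\le R$, the normal tail bound and the monotonicity of $F$ give

$$\varphi(x_t)F(x_t+q)\ge e^{-CR^2}\int_{-\infty}^{x_t}\varphi(x)F(x+q)\,dx=e^{-CR^2}P(a_n(t)>\rho_t\mid\mathcal F).$$

The case $\Delta_n=0$ is symmetric. Hence $EK_n\ge e^{-CR^2}nJ_n(\delta)$. □

**Lemma 4.3** *Suppose the fit is consistent, and let $s_n=\min(ES_n^F,EK_n)$. If $s_n=O(\gamma_n)$, then $\Gamma_n=O(\gamma_n)$. The same holds with $o$ in place of $O$.*

**Proof:** First use Lemma 4.2(b) and (c) at sample size $j$ with $\delta_j=(\log j)^{-2}$. The factor in (c) is then $j^{o(1)}$. Since $g_j$ decreases to zero, summing over $j>n$ gives

$$g_n\le C_0g_n\sum_{j>n}\frac{\delta_j}{j-1}+\sum_{j>n}j^{\alpha-2+o(1)}.$$

The first sum tends to zero, so $g_n\le n^{\alpha-1+o(1)}$.

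Now fix $\delta$ so small that $\lambda=C_0\delta<1-\alpha$. Then

$$g_{j-1}\le\Big(1+\frac{\lambda}{j-1}\Big)g_j+\frac{Cs_j}{j^2}.$$

Iterating from $n$ to $N$ gives

$$g_n\le C(N/n)^\lambda g_N+C\sum_{j>n}(j/n)^\lambda s_j/j^2.$$

By the first step, the first term vanishes as $N\to\infty$. The sum is $O(\gamma_n/n)$, or $o(\gamma_n/n)$ if $s_n=o(\gamma_n)$. Apply Lemma 4.2(a). □

**Proof that (i) and (iv) are equivalent:** Lemma 4.3 shows that (iv) implies (i).

Assume (i), and take any normal design. Given $\mathcal G$, the $V_i$ are independent, with densities proportional to

$$\varphi(x)\,F\big((2\Delta_i-1)(x+\psi_0(Z_i))\big). \tag{4.15}$$

The logarithmic derivative of (4.15) at $V_i$ is $\xi_i=\varepsilon_i-(V_i-m)/\nu^2$. Integration by parts in (4.14) gives $EK_n'=E\sum\xi_i\hat v_i$. Also $K_n-K_n'\le\sum\hat v_i^2$. Since $E(\xi_i\mid Z_i)=0$, Lemma 4.1 and (4.11) give $EK_n=o(\sqrt n)$. □

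To pass from hypotheses in probability to the mean $ES_n^F$, we use three facts:

$$0\le E(S_n^F\mid\mathcal G)\le E(S_n\mid\mathcal G),\qquad \mathrm{Var}\,S_n^F\le Cn,\qquad E\,\mathrm{Var}(S_n\mid\mathcal G)\le Cn. \tag{4.16}$$

The first is Proposition 2 with $T(x)=F(x)$ and with $T(x)=x-F(x)$. The second follows from Proposition 1(d) and the Efron–Stein inequality.

For the third, the logarithms of the densities (4.15) have second derivative at most $-\nu^{-2}$. The inequality of Brascamp and Lieb (1976) then gives

$$\mathrm{Var}(S_n\mid\mathcal G)\le\nu^2E(|\nabla_VS_n|^2\mid\mathcal G).$$

By Proposition 1(c), $|\nabla_VS_n|\le\sqrt n+\frac14(\sum V_i^2)^{1/2}$, and the third fact follows.

**Proof of the converse in Theorem 3.2:** By Proposition 1(c), $\nabla pl_n$ is Lipschitz with constant $L_n=\sum|X_i|^2/4=O_p(n)$. Hence

$$|\nabla pl_n(\beta_0)|\le L_n|\hat\beta_n-\beta_0|,\qquad |\nabla pl_n(\beta_0)|^2\le L_n\,\mathrm{lrt}_n.$$

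Either relation in (3.5) therefore gives $S_n=\beta_0^T\nabla pl_n(\beta_0)=O_p(\gamma_n)$. The third, first and second parts of (4.16) give in turn

$$E(S_n\mid\mathcal G)=O_p(\gamma_n),\qquad E(S_n^F\mid\mathcal G)=O_p(\gamma_n),\qquad ES_n^F=O(\gamma_n).$$

Lemma 4.3 applies. When $\gamma_n/\sqrt n\to\infty$, the same steps work with $o$. □

**Proof that (iii) implies (i):** Put $\hat y=\sqrt n(\hat\beta_n-\beta_0)$. We first show that

$$n^{-1/2}\nabla pl_n(\beta_0)=\tilde I_0\hat y+o_p(1). \tag{4.17}$$

Let $u^*$ be the fit at $\hat\beta_n$, with truncation $\bar u^*$, residuals $r^*$ and weights $w_i^*=F'(\hat\beta_n^TX_i+u_i^*)$. Proposition 1(c) gives $|r^*-r|=O_p(1)$, so the probabilities of this fit are consistent too. As in Lemma 4.2(a), $n^{-1}\sum|\bar u_i^*-\psi_0(Z_i)|\to_p0$. Therefore

$$n^{-1}\sum_iw_i^*\{X_i-H(\bar u_i^*)\}\{X_i-H(\bar u_i^*)\}^T\to_p\tilde I_0.$$

For small $\theta$, the vector with entries $u_i^*-\theta^TH(\bar u_i^*)$ is an increasing function of $u^*$, and hence is monotone. This is the approximately least favorable submodel of Huang (1996) and Murphy and van der Vaart (1997).

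Use this vector to bound $pl_n(\hat\beta_n+\theta)$ from below, and expand in $\theta$. The linear term vanishes, because $\sum X_ir_i^*=0$ and, by Proposition 1(a), $\sum H(\bar u_i^*)r_i^*=0$. The cubic remainder is at most $C|\theta|^3\sum(1+|X_i|)^3$. With $\theta=(y-\hat y)/\sqrt n$ and $f_n$ as in Section 4.2, we get, for each fixed $y$,

$$f_n(y)\ge\tfrac12\mathrm{lrt}_n-\tfrac12(y-\hat y)^T\tilde I_0(y-\hat y)-o_p(1). \tag{4.18}$$

At $y=0$ this reads $\mathrm{lrt}_n\le\hat y^T\tilde I_0\hat y+o_p(1)$. By (iii), both statistics converge in law to $\chi^2_d$. So the difference of their arctangents has mean tending to zero, and by the inequality it is bounded on one side by $o_p(1)$. It follows that $\mathrm{lrt}_n=\hat y^T\tilde I_0\hat y+o_p(1)$.

Insert this in (4.18), and use the concavity bound $f_n(y)\le y^T\nabla f_n(0)$. We obtain

$$y^T\{\nabla f_n(0)-\tilde I_0\hat y\}\ge-\tfrac12y^T\tilde I_0y-o_p(1).$$

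Taking $y=\pm\kappa e_j$ and letting $\kappa\downarrow0$ proves (4.17).

By (4.17), $S_n/\sqrt n$ converges in law to a centered normal variable $S$. Put $b_n=E(S_n\mid\mathcal G)/\sqrt n\ge0$. By (4.16), $S_n/\sqrt n-b_n$ has mean zero and is bounded in $L_2$. So $b_n$ is tight, and every subsequential joint limit $(S,b)$ satisfies $E(S-b)=0$. As $ES=0$ and $b\ge0$, we have $b=0$ almost surely.

Thus $b_n\to_p0$, and (4.16) gives $E(S_n^F\mid\mathcal G)/\sqrt n\to_p0$. These last variables are tight and have bounded variance, so they are uniformly integrable. Hence $ES_n^F=o(\sqrt n)$, and Lemma 4.3 gives (i). This completes the proof of Theorem 3.1. □

### 4.4 Proofs of Theorems 3.3 and 3.4

Write $\sigma(A)=\sum_i\sigma_i1_A(Z_i)$, let $|A|_n$ be the number of sample points in $A$, and put $W_n=E\sup_A\sigma(A)$, the supremum being over upper sets.

If a family of sets shatters $k$ sample points, its maximum of $\sigma(A)$ has conditional mean at least $k/2$. To see this, select the set using only those $k$ signs. In particular $W_n\ge ED_n/2$.

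With $A_t^0=\{\psi_0>t\}$, decomposing $u$ into its level sets gives

$$\Gamma_n\le\int_{-M}^ME\sup_A\Big\{\sigma(A)-\sigma(A_t^0)-2\sum_{i:\,Z_i\in A\triangle A_t^0}|t-\psi_0(Z_i)|\Big\}dt\le2MW_n. \tag{4.19}$$

**Proof of Theorem 3.3(a):** Let $N(\epsilon)$ be the largest number of upper sets that pairwise differ in more than $n\epsilon$ sample points. We bound it by Dudley's random extraction argument.

For $x\ge1$, draw $k=\lceil4x/\epsilon\rceil$ points from the sample with replacement. If $N(\epsilon)\ge e^x$, a union bound shows that, with conditional probability at least $1/2$, upper sets have at least $e^x$ traces on the points drawn.

A trace is determined by an antichain of its minimal points. So there are at most $(k+1)^D$ traces, where $D$ is the size of the largest antichain drawn. Also $ED\le ED_k$. For $\max(a,0)<a_1<1/2$, Markov's inequality gives

$$P\{\log N(\epsilon)\ge x\}\le C\epsilon^{-a_1}x^{a_1-1}.$$

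Integrating, $E\sqrt{\log N(\epsilon)}\le C\epsilon^{-\lambda/2}$ with $\lambda=a_1/(1-a_1)<1$. Dudley's entropy bound, applied conditionally on the sample, yields

$$E\sup\{\sigma(A)-\sigma(A_t^0):\ |A\triangle A_t^0|_n\le n\epsilon\}\le C\sqrt n\,\epsilon^{(1-\lambda)/2}.$$

The case $\epsilon=1$ bounds the integrand in (4.19) by $C\sqrt n$.

Let $t$ not be an atom of $\psi_0(Z)$, and choose $\kappa>0$ with $Q(|\psi_0-t|<\kappa)<\epsilon/4$. Outside an event of exponentially small probability, every $A$ with $|A\triangle A_t^0|_n>n\epsilon$ incurs a penalty of at least $\kappa\epsilon n$ in (4.19). By bounded differences, $\sup_A\{\sigma(A)-\sigma(A_t^0)\}$ exceeds $\kappa\epsilon n$ only with exponentially small probability.

So the integrand in (4.19), divided by $\sqrt n$, has upper limit at most $C\epsilon^{(1-\lambda)/2}$. Let $\epsilon\downarrow0$ and apply dominated convergence. □

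**Proof of Theorem 3.3(b):** Write $\Gamma_n(\psi_0)$ to display the dependence on $\psi_0$, and suppose that it is $O(\sqrt n)$ for every bounded monotone $\psi_0$. We work with upper sets generated by finitely many points. They give all traces on any sample, and the suprema below are then universally measurable.

If $0<\lambda\le1$ and both $\psi_1$ and $\psi_0-\lambda\psi_1$ are monotone, rescaling in (3.4) gives $\Gamma_n(\psi_0)\ge\lambda\Gamma_n(\psi_1)$. It follows that $\Gamma_n(1_A)\le C\sqrt n$ uniformly in $n$ and $A$. Otherwise we could choose $A_k$ and $n_k$ with $\Gamma_{n_k}(1_{A_k})\ge4^k\sqrt{n_k}$, and $\psi_0=\sum_k2^{-k}1_{A_k}$ would contradict our supposition.

Taking $u=(1-\lambda)1_{A_0}+\lambda1_A$ in (3.4), we get, for every upper set $A_0$,

$$E\sup_A\{\sigma(A)-\sigma(A_0)-\lambda|A\triangle A_0|_n\}\le C\sqrt n/\lambda,\qquad0<\lambda\le1. \tag{4.20}$$

We first deduce an entropy bound for the distance $Q(A\triangle A')$. Take $N\ge2$ upper sets within $2\epsilon$ of $A_0$ and pairwise more than $\epsilon$ apart. Let $n=\lceil C_1\epsilon^{-1}\log N\rceil$, with $C_1$ large. With probability at least $1/2$, their traces are distinct and all satisfy $|A\triangle A_0|_n\le4n\epsilon$. By Sauer's lemma they then shatter at least $\log N/\log(n+1)$ points.

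The supremum in (4.20) is nonnegative. Choosing $\lambda=c/\log(n+1)$ with $c$ small therefore gives $\log N\le C\sqrt n\log^2(n+1)$, and hence

$$\log N\le C\epsilon^{-1}\log^4(2/\epsilon).$$

Iterating over dyadic scales, the upper sets have $2^{-j}$-nets of log-cardinality at most $C2^jj^4$.

Now let $n$ be large, and choose $J$ with $\epsilon=2^{-J}\asymp n^{-1/2}$. Put

$$Y(A_0)=\sup\{\sigma(A)-\sigma(A_0):\ Q(A\triangle A_0)\le\epsilon\}.$$

By symmetrization, the supremum of $|A\triangle A_0|_n$ over the same sets has mean at most $n\epsilon+2EY(A_0)$. So (4.20) with $\lambda=1/4$ gives $EY(A_0)\le C\sqrt n$.

By Bousquet's inequality, $Y(A_0)\le2EY(A_0)+C(n\epsilon+x)$ with probability at least $1-e^{-x}$. The maximum of $Y(A_0)$ over the finest net therefore has mean $O(\sqrt n\log^4n)$. Chaining through the coarser nets with Bernstein's inequality adds at most $C\sum_{j\le J}(\sqrt n\,j^2+2^jj^4)$.

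Thus $ED_n\le2W_n=O(\sqrt n\log^4n)$, contrary to the hypothesis. □

**Proof of Theorem 3.4:** The case $p=1$ follows from Theorem 3.3(a). Let $p\ge2$. We use three facts about $k$ uniform points in $[0,1]^p$.

First, $W_k\ge ck^{1-1/p}$. In a grid of mesh $1/\lceil k^{1/p}\rceil$, some diagonal layer has at least $ck^{1-1/p}$ mutually incomparable cells. Each is occupied with probability bounded away from zero, so $ED_k\ge ck^{1-1/p}$.

Second, let $\Pi$ be the projection onto $\mathcal C_k$ and let $G$ be an independent standard normal vector. The random design risk bound of Han, Wang, Chatterjee and Samworth (2019), at a constant regression function, states that

$$E|\Pi G|^2\le Ck^{1-2/p}\log^C(k+2).$$

Since $|\Pi\,\cdot|^2$ is convex, Jensen's inequality gives $E|\Pi\sigma|^2\le(\pi/2)E|\Pi G|^2$.

Third, $W_k\asymp\sqrt k(\log k)^{3/4}$ when $p=2$. By Hall's theorem, $\sup_A\sigma(A)$ is the number of plus points left over in a maximum matching of plus points to minus points above and to the right of them. The order of its mean is the up-right matching theorem. The lower bound is due to Shor (1986), and the upper bound to Leighton and Shor (1989) and Rhee and Talagrand (1988).

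Partition the first $s$ coordinates into intervals of length $b$, where $1/b$ is an integer. This gives $b^{-s}$ cells, each containing a binomial number $N$ of points with mean $nb^s$. Let $\bar\psi$ equal, on each cell, the value of $\psi_0$ at the lower corner. Then $|\bar\psi-\psi_0|\le Cb$.

For the upper bound, drop the constraints between cells and use $(u-\psi_0)^2\ge(u-\bar\psi)^2/2-Cb^2$. Within a cell, $\sup_u\{\sigma^Tu-|u|^2/2\}=|\Pi\sigma|^2/2$. Hence

$$\Gamma_n\le Cnb^2+Cb^{-s}(nb^s)^{1-2/p}\log^Cn.$$

Take $b\asymp n^{-1/(p+s)}$.

For the lower bound, add to $\bar\psi$, in each cell, $cb$ times the indicator of the upper set of that cell that maximizes $\sigma(A)$. The result is monotone for small $c$, because $\bar\psi$ increases by at least $cb$ between distinct comparable cells. Therefore

$$\Gamma_n\ge cb^{1-s}EW_N-Cnb^2.$$

Taking $b$ to be a small multiple of $n^{-1/(p+s)}$ and using the first fact gives $\Gamma_n\ge cn^{1-2/(p+s)}$. The exponent is below $1/2$ exactly when $p+s\le3$.

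When $p=s=2$, take $b\asymp n^{-1/4}$ and use the third fact to get $\Gamma_n\ge c\sqrt n(\log n)^{3/4}$. The matching upper bound follows from (4.19). □

## References

Andresen, A. and Spokoiny, V. (2014). Critical dimension in profile semiparametric estimation. *Electron. J. Statist.* **8**, 3077–3125.

Banerjee, M., Mukherjee, D. and Mishra, S. (2009). Semiparametric binary regression models under shape constraints with an application to Indian schooling data. *J. Econometrics* **149**, 101–117. Numbering refers to the manuscript version, *Semiparametric binary regression models under shape constraints*.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **22**, 366–389.

Cheng, G. (2009). Semiparametric additive isotonic regression. *J. Statist. Plann. Inference* **139**, 1980–1991.

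Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics J.* **21**, C1–C68.

Dudley, R.M. (2014). *Uniform Central Limit Theorems*, 2nd ed. Cambridge University Press.

Giné, E. and Zinn, J. (1984). Some limit theorems for empirical processes. *Ann. Probab.* **12**, 929–989.

Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.* **49**, 2642–2671.

Han, Q., Wang, T., Chatterjee, S. and Samworth, R.J. (2019). Isotonic regression in general dimensions. *Ann. Statist.* **47**, 2440–2471.

Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. *Ann. Statist.* **24**, 540–568.

Huang, J. (2002). A note on estimating a partly linear model under monotonicity constraints. *J. Statist. Plann. Inference* **107**, 343–351.

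Leighton, T. and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* **9**, 161–187.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proceedings of the 28th Conference on Learning Theory*, 1260–1285.

Mak, W.-K., Morton, D.P. and Wood, R.K. (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Oper. Res. Lett.* **24**, 47–56.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* **4**, 839–860.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28**, 1083–1104.

Murphy, S.A. and van der Vaart, A.W. (1997). Semiparametric likelihood ratio inference. *Ann. Statist.* **25**, 1471–1509.

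Murphy, S.A. and van der Vaart, A.W. (2000). On profile likelihood. *J. Amer. Statist. Assoc.* **95**, 449–465.

Neyman, J. and Scott, E.L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**, 1–32.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7**, 186–199.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16**, 356–366.

Rhee, W.T. and Talagrand, M. (1988). Exact bounds for the stochastic upward matching problem. *Trans. Amer. Math. Soc.* **307**, 109–125.

Robertson, T., Wright, F.T. and Dykstra, R.L. (1988). *Order Restricted Statistical Inference.* Wiley, New York.

Shor, P.W. (1986). The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* **6**, 179–200.

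Sur, P. and Candès, E.J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA* **116**, 14516–14525.

Talagrand, M. (1988). Donsker classes of sets. *Probab. Theory Related Fields* **78**, 169–191.

Tchetgen Tchetgen, E.J., Robins, J.M. and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika* **97**, 171–180.
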